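\documentclass{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
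\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cyc}{Cyc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Weakly coupled matrix $\Phi^4_3$ fields]{The topological expansion and a uniform mass gap for weakly coupled matrix $\Phi^4_3$ fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study several $N\times N$ Hermitian matrix fields in three dimensions with a coercive, possibly non-convex, quartic interaction, renormalized on dyadic lattices. For 't~Hooft couplings below a threshold independent of $N$, we prove two results uniformly in the lattice spacing and the volume. First, expected products of traces have an expansion to all orders in $1/N^2$. Its coefficients are the convergent sums of renormalized diagrams of each genus, and optimal truncation leaves an error exponentially small in $N$. Second, the Hamiltonian has a spectral gap bounded below independently of $N$. The expansion and exponential clustering hold for every subsequential continuum limit on $\R^3$.
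\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The expansion of matrix integrals by genus began as a prediction about quantum field theory. 't~Hooft \cite{tH74} observed that the Feynman diagrams of an $N\times N$ matrix field carry the factor $N^{-2g}$, where $g$ is their genus; see also \cite{BIPZ}. This is an identity of formal power series in the coupling. For fixed $N$ those series generally diverge, so the identity does not say that the field theory itself has such an expansion.

For finitely many matrices, the passage from formal to asymptotic expansions is well understood at weak coupling \cite{EM,GMS,MS}. Parraud \cite{Par} expanded smooth functions of GUE matrices. Jekel \cite{Jek} derived Parraud's formula from the genus expansion and stated both for GUE families indexed by an arbitrary inner-product space. Jekel, Nikitopoulos, and Parraud \cite{JNP} then treated a class of convex multimatrix models by writing them as functions of an infinite GUE family. When the index space is a Sobolev space, a GUE family is a matrix-valued Gaussian free field. This suggests returning to 't~Hooft's question by writing an interacting field as a function of such a family.

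We do this for quartic interactions in three dimensions. For $N=1$ and weak coupling, the model and its mass gap were obtained by cluster expansions \cite{FO,MaSe} and later by correlation inequalities \cite{BFS}. Those methods do not give a range of couplings independent of $N$: the action per unit volume has order $N^2$, and the correlation inequalities are not available for matrices. The convexity used in \cite{JNP} also fails, since renormalization adds a negative quadratic term which diverges in the continuum limit.

Several related problems have been solved. Sums of planar diagrams can be controlled on their own, without reference to finite $N$ \cite{tH82}. Chandra, Hairer, and Peev \cite{CHP} solved the $\Phi^4_3$ equation with semicircular noise locally in time. The large-$N$ limit of the three-dimensional vector model, which is Gaussian, was studied in \cite{SZZ1}. At fixed lattice spacing and strong coupling, gauge theories have $1/N$ expansions \cite{CJ} and a mass gap \cite{SZZ2}. We know of no earlier proof of an all-order expansion, or of a gap uniform in $N$, for a renormalized matrix field in three dimensions.

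The main step is to approximate the interacting field, with error $e^{-cN}$, by a convergent series in a GUE family. We build the series in operator norm after discarding large Gaussian values. We then compare it with the true field by an energy estimate in Hilbert--Schmidt norm, which needs no control of large fields in advance. The error is small enough to give the whole $1/N$ expansion. It also determines ratios of partition functions on tori of side about $\log N$, and a doubling argument converts this into a gap in every volume.

Several ingredients are borrowed. The equation in \S\ref{sec:exact} is stochastic localization \cite{Eld,EAM}, with the scale decomposition used in \cite{BD}. Its renormalization by an approximate effective force follows Gubinelli and Meyer \cite{GM}. The completion of the square in \S\ref{sec:energy} adapts the method of Barashkov and Gubinelli \cite{BG}. The doubling argument rests on Nelson's symmetry between the axes \cite{Gue} and resembles modular bootstrap arguments such as \cite{HKS}; we claim no priority for Lemma \ref{lem:doubling} itself.

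Here is a guide to the sections.
\begin{itemize}
\item \S\ref{sec:statement} and \S\ref{sec:gapstatement} state the results.
\item \S\ref{sec:prelim} collects estimates for GUE matrices and lattice kernels.
\item \S\ref{sec:construction} constructs the approximate field, and \S\ref{sec:stability} compares it with the true one.
\item \S\ref{sec:expansion} proves the topological expansion, and \S\ref{sec:gap} proves the mass gap.
\end{itemize}

\subsection{Statement of the topological expansion}\label{sec:statement}

Let $\HH=(\M_N)_{\mathrm{sa}}^r$, with inner product $\ip{u,v}=\sum_i\tr(u_iv_i)$, where $\tr$ is the normalized trace. Fix a self-adjoint non-commutative polynomial $Q$ in $r$ variables which is homogeneous of degree four. We assume that $Q$ is \emph{coercive}: for some $\kappa>0$,
\begin{equation}\label{eq:coercive}
\tr Q(u)\ge\kappa\sum_i\tr(u_i^4)\qquad\text{for all $N$ and all }u\in\HH.
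\end{equation}
Examples are $x^4/4$ and $\sum_ix_i^4-\beta\sum_{i<j}[x_i,x_j]^2$ for any $\beta\ge0$.

\begin{notation}[Contractions]
Let $T$ be the symmetric trilinear map with $\nabla\tr Q(u)=T(u,u,u)$. The letters $\xi,\xi_1,\xi_2,\dots$ denote independent $r$-tuples of independent standard GUE matrices, so that $\E\ip{\xi,u}^2=N^{-2}\ip{u,u}$. Set
\[
\Theta_1u=3\,\E\,T(\xi,\xi,u),\qquad \Theta_2u=18\,\E\,T(\xi_1,\xi_2,T(\xi_1,\xi_2,u)).
\]
For $Q=x^4/4$, these are $\Theta_1u=2u+\tr u$ and $\Theta_2u=(3+9N^{-2})u+6\tr u$.
\end{notation}

\begin{definition}[The model]
A \emph{torus} is a set $\Lambda=\prod_{i=1}^3\eps\Z/\ell_i\Z$, where $\eps\le1$ and $\ell_i\ge2$ are powers of two. It is \emph{cubic} if all $\ell_i$ equal one number $\ell$. On a lattice, $\int dx$ means $\eps^3\sum_x$ and $\Delta$ is the nearest-neighbor Laplacian. Write $|\Lambda|=\ell_1\ell_2\ell_3$. Let $C_\eps$ be the kernel of $(1-\Delta)^{-1}$ on $\eps\Z^3$, and put
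\[
a=C_\eps(0),\qquad b=\frac13\int C_\eps(x)^3\,dx.
\]
For $\lambda\ge0$, let $\PP_{N,\Lambda}$ be the probability measure on fields $\phi:\Lambda\to\HH$ with density proportional to $e^{-N^2\mathcal S(\phi)}$, where
\[
\mathcal S(\phi)=\int_\Lambda\Bigl(\frac12\ip{\phi,(1-\Delta)\phi}+\lambda\tr Q(\phi)+\frac12\ip{\phi,(-\lambda a\Theta_1+\lambda^2b\Theta_2)\phi}\Bigr)dx.
\]
\end{definition}

For real $f\in C_c^\infty(\R^3)$, extend $\phi$ periodically and let $\phi_i(f)=\int_{\eps\Z^3}f\phi_i\,dx$. A \emph{trace monomial} of degree $k$ is an observable
\[
\cO(\phi)=\prod_{\gamma\in\Cyc(\sigma)}\tr\Bigl(\prod_{j\in\gamma}\phi_{i_j}(f_j)\Bigr),
\]
where $\sigma$ is a permutation of $\{1,\dots,k\}$ and each inner product follows the order of the cycle.

\begin{definition}[Diagrams]\label{def:diagram}
A \emph{diagram} $\Gamma$ of order $n$ for $\cO$ is a ribbon graph with $n$ unlabeled vertices of degree four and one labeled vertex for each cycle of $\sigma$. The half-edges at a labeled vertex are labeled by that cycle. Every component must contain a labeled vertex. As in \cite[\S3]{Jek}, the genus $g(\Gamma)\ge0$ is defined by $2g=2\#\Cyc(\sigma)-\chi$, where $\chi$ is the Euler characteristic.

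Write $\tr Q(u)=\frac14\sum q_{i_1i_2i_3i_4}\tr(u_{i_1}u_{i_2}u_{i_3}u_{i_4})$ with $q$ cyclically invariant. Color the edges by $\{1,\dots,r\}$, giving the labeled half-edges the colors prescribed by $\cO$. Let $q(\Gamma)$ be the sum over such colorings of the product of the coefficients at the unlabeled vertices.

To define the \emph{amplitude} $I_\Lambda(\Gamma)$, assign a position in $\Lambda$ to each unlabeled vertex and each labeled half-edge. Give the $j$th labeled half-edge the periodization of $f_j$, and give each edge the kernel $D_1(x-y)$ of $(1-\Delta)^{-1}$ on $\Lambda$. At unlabeled vertices make two replacements: a loop has weight $D_1(0)-a$, and a triple edge has total weight $D_1(x-y)^3-3b\,\delta_0(x-y)$. Then integrate over all positions. Finally, set
\[
a^\Lambda_{n,g}=(-1)^n\sum_{\Gamma\text{ of order }n\text{ and genus }g}q(\Gamma)I_\Lambda(\Gamma),\qquad
\nu_g^\Lambda(\cO)=\sum_{n\ge0}a^\Lambda_{n,g}\lambda^n.
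\]
\end{definition}

\begin{theorem}\label{thm:expansion}
For each coercive $Q$ there are $\lambda_0,C>0$, and for each trace monomial $\cO$ there is $C_\cO$, such that the following hold for all cubic tori $\Lambda$.
\begin{enumerate}[(1)]
\item For complex $|\lambda|\le\lambda_0$, the series $\nu^\Lambda_g(\cO)$ converges absolutely and is bounded by $C_\cO(2g)!$. As $\eps\to0$ and $\ell\to\infty$, it tends to the sum $\nu_g(\cO)$ of the corresponding diagrams on $\R^3$.
\item For $0\le\lambda\le\lambda_0$ and all $N,m\ge1$,
\begin{equation}\label{eq:main}
\Bigl|\E_{N,\Lambda}\,\cO-\sum_{g<m}\frac{\nu_g^\Lambda(\cO)}{N^{2g}}\Bigr|\le C_\cO\frac{C^m(2m)!}{N^{2m}}.
\end{equation}
\end{enumerate}
\end{theorem}

Taking $m$ to be a small multiple of $N$ makes the right side exponentially small. The limiting theory is interacting: for $Q=x^4/4$, the fourth free cumulant of $\phi(f)$ under $\nu_0$ is $-\lambda\int((1-\Delta)^{-1}f)^4+O(\lambda^2)$.

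\subsection{The mass gap and the continuum limit}\label{sec:gapstatement}

Regard $x_1$ as time, and let $\phi_{[t]}$ be the slice of $\phi$ at $x_1=t$. Then
\[
\mathcal S(\phi)=\sum_t\mathcal S_\perp(\phi_{[t]},\phi_{[t+\eps]}),\qquad
\mathcal S_\perp(u,u')=\frac{\mathcal U(u)+\mathcal U(u')}2+\frac\eps2\sum_x\ip{u-u',u-u'}(x),
\]
where $\mathcal U$ collects the terms within one slice. The \emph{transfer operator} $\mathcal T$ has kernel $e^{-N^2\mathcal S_\perp}$. It is positive, injective, and trace class, because the kernel is a Gaussian convolution kernel multiplied on both sides by a rapidly decreasing positive function. Let $0=E_0\le E_1\le\cdots$ be the eigenvalues of the Hamiltonian $-\eps^{-1}\log(\mathcal T/\|\mathcal T\|)$, with multiplicity.

\begin{theorem}\label{thm:gap}
For each coercive $Q$ there are $\lambda_0,m_0>0$ such that $E_1\ge m_0$ for all $0\le\lambda\le\lambda_0$, all $N\ge1$, all dyadic $\eps\le1$, and all dyadic $\ell_2=\ell_3\ge2$.
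\end{theorem}

This concerns the whole Hamiltonian, including states which are not unitarily invariant.

\begin{corollary}\label{cor:continuum}
Let $Q$ be coercive and $0\le\lambda\le\lambda_0$. For each $N$, the measures $\PP_{N,\Lambda}$ are tight on tempered distributions. Let $\PP_N$ be a limit along cubic tori with $\eps\to0$ and $\ell\to\infty$. Then \eqref{eq:main} holds for $\PP_N$ with coefficients $\nu_g$. If $\mathcal A,\mathcal B\in L^2(\PP_N)$ depend on the field in two open coordinate half-spaces at distance $t>0$, then
\[
|\Cov(\mathcal A,\mathcal B)|\le e^{-m_0t}\sqrt{\Var\mathcal A\,\Var\mathcal B}.
\]
Moreover, $\Var\cO\le C_\cO N^{-2}$ for every trace monomial.
\end{corollary}

We do not prove that $\PP_N$ is unique or rotation invariant for fixed $N$. The coefficients $\nu_g$ are unique and Euclidean invariant, so both properties hold for trace monomials up to an error $C_\cO e^{-cN}$.

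\section{Preliminaries}\label{sec:prelim}

The constants $C,c>0$ depend only on $Q$ and may change between occurrences. Further dependence is shown by subscripts. We decrease $\lambda_0$ finitely many times.

\subsection{GUE fields}

Write $|u|=\max_i\|u_i\|$ and $|u|_p=(\sum_i\tr|u_i|^p)^{1/p}$. Multilinear maps on $\HH$ are extended complex-linearly to $\M_N^r$. The components of $T$ are fixed linear combinations of products, so $T$ satisfies H\"older's inequality for these norms up to a constant $C$. The form $\ip{T(u,u',u''),u'''}$ is symmetric. In particular, $T(u,u',\cdot)$ is a symmetric operator on $\HH$, and $\Theta_2\ge0$.

\begin{fact}[See \cite{AGZ}]\label{fact:GUE}
We have $\PP(|\xi|>t)\le Ce^{-cNt^2}$ for $t\ge C$, and $\bigl\||\xi|\bigr\|_{L^p}\le C(1+\sqrt{p/N})$.
\end{fact}

Hence $\Theta_1$ and $\Theta_2$ have norm at most $C$ for each of the norms above. A \emph{GUE field with covariance $\gamma$} is a centered Gaussian field $\zeta$ with $\E\ip{\zeta(x),u}\ip{\zeta(y),v}=\gamma(x-y)N^{-2}\ip{u,v}$. We use Wick's formula in the following form.

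\begin{fact}\label{fact:Wick}
For such a field and polynomials $f,g$ on $\HH$,
\[
\E[f(\zeta(x))g(\zeta(y))]=\sum_{j\ge0}\frac{\gamma(x-y)^j}{j!}\,\E_\xi\Bigl[\bigl(\E f^{(j)}(\zeta(x))\bigr)[\xi_1,\dots,\xi_j]\;\bigl(\E g^{(j)}(\zeta(y))\bigr)[\xi_1,\dots,\xi_j]\Bigr].
\]
\end{fact}

\subsection{Lattice kernels}

On a torus, $|x|$ and $|x_1|$ denote distances to zero. We identify a convolution operator with its kernel. The following are standard random walk estimates; see \cite{LL}.

\begin{fact}\label{fact:walk}
We have $0\le C_\eps(x)\le C(\eps+|x|)^{-1}e^{-c|x|}$. The heat kernel $p_t$ on $\Lambda$ is a probability density satisfying
\[
p_t\le C(1+t^{-3/2}),\quad \int|p_t(x-y)-p_t(x)|\,dx\le\frac{C|y|}{\sqrt t},\quad
\int e^{\theta|x_1|}p_t(x)\,dx\le2e^{2t(\cosh\theta-1)}\quad(\theta\ge0).
\]
\end{fact}

\begin{notation}
Fix $\delta=1/100$ and $\alpha=1/4+\delta$. For $\tau\ge1$ define operators on $\Lambda$ by
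\[
D_\tau=(\tau-\Delta)^{-1},\qquad P_\tau=D_\tau^2=-\partial_\tau D_\tau,\qquad S_\tau=(\tau D_\tau)^{1/8}.
\]
Pointwise powers of a kernel are always written with an argument, as in $D_\tau(x)^3$. Put $D_\infty=0$ and
\[
a_\tau=a-D_\tau(0),\qquad \Sigma_\tau u(x)=b\,u(x)-\frac13\int D_\tau(x-y)^3u(y)\,dy.
\]
We will also need a squared mass $s\ge1$. Given $s$, let $\mu=\delta\log(2s)$ and $[\mathsf k]_p=\|e^{\mu|x_1|}\mathsf k\|_{L^p(\Lambda)}$.
\end{notation}

Since $D_1$ is the periodization of $C_\eps$, Fact \ref{fact:walk} gives
\begin{equation}\label{eq:periodize}
0\le D_\tau(x)\le D_1(x)\le\frac{C}{\eps+|x|},\qquad |a_1|+\Bigl|b-\frac13\int D_1(x)^3dx\Bigr|\le Ce^{-c\min_i\ell_i}.
\end{equation}

\begin{lemma}\label{lem:kernels}
For $s\le\rho\le\tau$, the following hold.
\begin{enumerate}[(1)]
\item $[D_\tau]_1\le C\tau^{-1}$, $[D_\tau]_2\le C\tau^{-1/4}$, and $[S_\tau]_1\le C$.
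\item $[S_\tau^{-1}D_\rho]_1\le C\rho^{-1}$ and $[S_\tau^{-1}D_\rho]_2\le C\rho^{-1/4}$.
\item $0\le D_1(x)-D_\tau(x)\le C\tau^{1/2}$, $|a_\tau|\le C\tau^{1/2}$, and $[\Sigma_\tau S_\tau]_1\le C\tau^{2\delta}$.
\item $D_\tau(x)\le Ce^{-\mu(|x_1|-1)}$ if $|x_1|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Our choice of $\mu$ gives $2(\cosh2\mu-1)\le s/2$. Thus $\int e^{2\mu|x_1|}p_t\le2e^{t\tau/2}$ and $[p_t]_2\le C(1+t^{-3/4})e^{t\tau/4}$. The formula $D_\tau^\beta=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-t\tau}p_t\,dt$ now yields
\begin{equation}\label{eq:fractional}
\int e^{2\mu|x_1|}(D_\tau^\beta)(x)\,dx\le C_\beta\tau^{-\beta}\quad(\beta>0),\qquad [D_\tau^\beta]_2\le C_\beta\tau^{3/4-\beta}\quad(\beta>3/4).
\end{equation}

(2) Apply \eqref{eq:fractional} and Young's inequality to $S_\tau^{-1}D_\rho=\tau^{-1/8}D_\tau^{7/8}(1+(\tau-\rho)D_\rho)$. For the $L^2$ bound on the second summand, place $D_\rho$ in $L^2$.

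(3) We have $0\le P_\tau(x)\le\int D_\tau(y)^2dy\le C\tau^{-1/2}$. Integration in $\tau$ gives the first two claims. Also $\int D_\tau(x)^2P_\tau(x)\,dx\le C/\tau$, so $b_\tau:=b-\frac13\int D_\tau(x)^3dx$ satisfies $|b_\tau|\le C\log(2\tau)$. Write
\[
\Sigma_\tau S_\tau=b_\tau S_\tau+\frac13\int D_\tau(y)^3\bigl(S_\tau-S_\tau(\cdot-y)\bigr)dy.
\]
The heat kernel formula bounds the unweighted $L^1$ norm of the difference by $C(|y|\sqrt\tau)^{4\delta}$. By Cauchy--Schwarz and \eqref{eq:fractional}, its norm $[\cdot]_1$ is at most $C\tau^{2\delta}|y|^{2\delta}$ for $|y|\le1$. This is integrable against $(\eps+|y|)^{-3}$ uniformly in $\eps$. For $|y|>1$, that norm is at most $Ce^{\mu|y_1|}$, and $D_\tau(y)^3\le CD_\tau(y)$.

(4) On $1\le x_1\le\ell_1-1$, the function $e^{-\mu(x_1-1)}+e^{-\mu(\ell_1-1-x_1)}$ is a supersolution for $\tau-\Delta$. Apply \eqref{eq:periodize} on the boundary and the maximum principle.
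\end{proof}

\section{The field as a function of a GUE family}\label{sec:construction}

In this section and the next, $\Lambda$ is any torus, and we add to the action the term
\begin{equation}\label{eq:tilt}
\int_\Lambda\Bigl(\frac{s-1}2\ip{\phi,\phi}-\ip{J,\phi}\Bigr)dx,\qquad s\ge1,\quad J\in\HH.
\end{equation}
All constants are independent of $s$ and $J$. The gradient of the interaction is
\[
F(u)=\lambda\bigl(T(u,u,u)-a\Theta_1u\bigr)+\lambda^2b\Theta_2u.
\]

\subsection{An exact equation}\label{sec:exact}

Let $\phi$ have the modified law. Let $(W^0_\tau)_{\tau\ge s}$ be an independent Brownian motion such that $W^0_\tau$ is a GUE field with covariance $(\tau-s)\delta_0$. Set $y_\tau=(\tau-s)\phi+W^0_\tau$. Let $(\cF_\tau)$ be the filtration of $y$, and write $\E_\tau$ for conditional expectation. By L\'evy's characterization, $W_\tau=y_\tau-\int_s^\tau\E_\rho\phi\,d\rho$ is an $(\cF_\tau)$-Brownian motion with the law of $W^0$. Define
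\[
Z_\tau=\int_s^\tau D_\rho\,dW_\rho.
\]
For $\tau\le\rho\le\infty$, the increment $Z_\rho-Z_\tau$ is independent of $\cF_\tau$ and is a GUE field with covariance $D_\tau-D_\rho$.

\begin{lemma}\label{lem:exact}
The process $\Psi_\tau=D_\tau y_\tau$ tends to $\phi$ as $\tau\to\infty$, and
\[
\Psi_\tau=Z_\tau-\int_s^\tau P_\rho\bigl(\E_\rho F(\phi)-J\bigr)d\rho.
\]
\end{lemma}

\begin{proof}
The limit follows from $\tau D_\tau\to1$ and $y_\tau/\tau\to\phi$. By Bayes' formula, conditioning on $\cF_\tau$ replaces $(s,J)$ in \eqref{eq:tilt} by $(\tau,J+y_\tau)$. The gradient of the conditional action has conditional mean zero, so $\E_\tau\phi=\Psi_\tau-D_\tau(\E_\tau F(\phi)-J)$. Substitute this into $d\Psi_\tau=D_\tau(\E_\tau\phi-\Psi_\tau)\,d\tau+D_\tau\,dW_\tau$.
\end{proof}

\subsection{Removing the divergent constants}

Define $A_\tau(u)=T(u,u,u)-a_\tau\Theta_1u$. Its derivative is $A_\tau'(u)=3T(u,u,\cdot)-a_\tau\Theta_1$. These maps act pointwise on fields. For a field $X$, also define
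\begin{multline}\label{eq:B}
B_\tau(X)(x)=\Theta_2\Sigma_\tau X(x)-\int D_\tau(x-y)A'_\tau(X(x))A_\tau(X(y))\,dy\\
-3\int D_\tau(x-y)^2\,\E_\xi T\bigl(X(x),\xi,A_\tau'(X(y))\xi\bigr)dy.
\end{multline}

\begin{lemma}\label{lem:Ito}
Let $G$ be progressively measurable with $\sup_\tau\tau^{-3\alpha}\|G_\tau\|_{L^p}<\infty$ for all finite $p$. If $X_\tau=Z_\tau-\int_s^\tau P_\rho G_\rho\,d\rho$, then
\begin{multline}\label{eq:Ito}
\E_\tau F(X_\infty)=\lambda A_\tau(X_\tau)+\lambda^2B_\tau(X_\tau)\\
-\E_\tau\int_\tau^\infty\Bigl(\lambda A'_\rho(X_\rho)P_\rho\bigl(G_\rho-\lambda A_\rho(X_\rho)\bigr)+\lambda^2B'_\rho(X_\rho)P_\rho G_\rho\Bigr)d\rho.
\end{multline}
\end{lemma}

\begin{proof}
Let $\zeta=Z_\rho-Z_\tau$ and $\gamma=D_\tau-D_\rho$. Since $a_\rho-\gamma(0)=a_\tau$, we have $\E A_\rho(u+\zeta(x))=A_\tau(u)$. Fact \ref{fact:Wick} then gives
\begin{multline*}
\E\bigl[A'_\rho(u+\zeta(x))A_\rho(v+\zeta(y))\bigr]\\
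=A'_\tau(u)A_\tau(v)+6\gamma(x-y)\E_\xi T(u,\xi,A'_\tau(v)\xi)+\gamma(x-y)^2\Theta_2v.
\end{multline*}
Moreover, $\int_\tau^\infty P_\rho(x)\gamma(x)^j\,d\rho=D_\tau(x)^{j+1}/(j+1)$. For deterministic $X$, it follows that
\[
B_\tau(X)=b\Theta_2X-\int_\tau^\infty\E\bigl[A'_\rho(X+\zeta)P_\rho A_\rho(X+\zeta)\bigr]d\rho.
\]
If $\mathcal L_\tau$ is the generator of $Z$, we conclude that $(\partial_\tau+\mathcal L_\tau)A_\tau=0$ and $(\partial_\tau+\mathcal L_\tau)B_\tau=A'_\tau P_\tau A_\tau$. Now apply It\^o's formula to $\lambda A_\tau(X_\tau)+\lambda^2B_\tau(X_\tau)$, whose terminal value is $F(X_\infty)$. On a fixed lattice these are polynomials with bounded coefficients, so all terms are integrable.
\end{proof}

\subsection{A bounded solution}

Given an input process $Y$, consider the following system for a pair $(H,U)$:
\begin{equation}\label{eq:system}
\begin{aligned}
G&=H+U,\qquad X_\tau=S_\tau Y_\tau-\int_s^\tau P_\rho G_\rho\,d\rho,\\
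H_\tau&=\lambda A_\tau(X_\tau),\\
U_\tau&=\lambda^2B_\tau(X_\tau)-\E_\tau\int_\tau^\infty\bigl(\lambda A'_\rho(X_\rho)P_\rho U_\rho+\lambda^2B'_\rho(X_\rho)P_\rho G_\rho\bigr)d\rho.
\end{aligned}
\end{equation}
For the input $Y^0_\tau=S_\tau^{-1}Z_\tau$, Lemma \ref{lem:Ito} shows that a solution would satisfy $G_\tau=\E_\tau F(X_\infty)$.

\begin{notation}
For a random field $u$, let
\[
\|u\|_{(p)}=\max_x\bigl\||u(x)|\bigr\|_{L^p},\qquad \|u\|_{(*)}=\max_xe^{-\mu|x_1|}\bigl\||u(x)|\bigr\|_{L^2}.
\]
For a progressively measurable triple $\mathbf t=(Y,H,U)$ and $p\in[1,\infty]\cup\{*\}$, put
\[
\tn{\mathbf t}_p=\sup_{\tau\ge s}\bigl(\tau^{-\alpha}\|Y_\tau\|_{(p)}+\tau^{-3\alpha}\|H_\tau\|_{(p)}+\tau^{1-5\alpha}\|U_\tau\|_{(p)}\bigr).
\]
We regard $Y$ and $(H,U)$ as triples by inserting zeros.
\end{notation}

\begin{lemma}\label{lem:multilinear}
The right side of the equations for $(H,U)$ is a sum of at most $C$ terms $\lambda^j\mathcal M(\mathbf t,\dots,\mathbf t)$, where $j\in\{1,2\}$ and $\mathcal M$ is $d$-linear with $1\le d\le5$. If $1/p=\sum_i1/p_i\le1$, then
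\[
\tn{\mathcal M(\mathbf t_1,\dots,\mathbf t_d)}_p\le C\prod_i\tn{\mathbf t_i}_{p_i}.
\]
This also holds if $p$ and one $p_i$ are $*$ and the other exponents are $\infty$.
\end{lemma}

\begin{proof}
Products obey H\"older's inequality, conditional expectations are contractions, and convolution by $\mathsf k$ has norm at most $[\mathsf k]_1$ for every $\|\cdot\|_{(p)}$. It remains to count powers of the scale.

The process $G_\tau$ has size $\tau^{3\alpha}$. Lemma \ref{lem:kernels} gives $[S_\tau^{-1}P_\rho]_1\le C\rho^{-2}$ for $\rho\le\tau$. Since $3\alpha<1$, both $S_\tau^{-1}X_\tau$ and $X_\tau$ have size $\tau^\alpha$. Therefore $A_\tau(X_\tau)$ has size $\tau^{3\alpha}$ and $A'_\tau(X_\tau)$ has size $\tau^{2\alpha}$. The three terms of \eqref{eq:B} have sizes
\[
\tau^{2\delta+\alpha},\qquad \tau^{5\alpha-1},\qquad \tau^{3\alpha-1/2},
\]
all at most $\tau^{5\alpha-1}$. For the first we write $\Sigma_\tau X_\tau=(\Sigma_\tau S_\tau)S_\tau^{-1}X_\tau$, and for the last we use $\E|\xi|^2\le C$.

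In $B'_\rho(X_\rho)P_\rho G_\rho$, one factor $S_\rho^{-1}X_\rho$ is replaced by $S_\rho^{-1}P_\rho G_\rho$, which has size $\rho^{3\alpha-2}$. Thus both terms in the last integral of \eqref{eq:system} have size $\rho^{7\alpha-3}$. This is integrable because $7\alpha<2$.
\end{proof}

By Lemma \ref{lem:kernels}(2), $Y^0_\tau(x)$ is distributed as a multiple of $\xi$ with coefficient at most $C\tau^{1/4}$. Fix a large constant $K$, and let $Y_\tau(x)$ be the radial retraction of $Y^0_\tau(x)$ onto $\{|u|\le K\tau^\alpha\}$. This retraction is $2$-Lipschitz. Fact \ref{fact:GUE} gives
\begin{equation}\label{eq:truncation}
\|Y_\tau-Y^0_\tau\|_{(p)}\le C_p\exp(-c_pN\tau^{2\delta})\qquad(p<\infty).
\end{equation}

Since $\tn Y_\infty\le K$, the system with input $Y$ is a contraction on $\{\tn{(H,U)}_\infty\le1\}$ for complex $|\lambda|\le\lambda_1$, where $\lambda_1$ depends only on $Q$. From now on, $(H,U)$ and $G$ refer to its solution, which is holomorphic in $\lambda$. Define
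\[
v_\tau=-\int_s^\tau P_\rho G_\rho\,d\rho,\qquad \Phi_\tau=Z_\tau+v_\tau,\qquad\Phi=\Phi_\infty.
\]
Then $|v_\tau(x)|\le C$. The Picard iterates are translation-covariant functions of $W$ alone, since conditional expectation just integrates out the future increments. In particular, the law of $(Z,G)$ does not depend on the filtration or on $J$. For real $\lambda$, all these fields are self-adjoint.

\begin{notation}\label{not:negligible}
A family $u_\tau$ is \emph{negligible} if $\|u_\tau\|_{(p)}\le C_p\exp(-c_pN\tau^\delta)$ for every finite $p$. We write $u_\tau=O^*(\tau^\beta)$ if $|u_\tau|$ is bounded by $C\tau^\beta$ plus a negligible family. For linear maps on $\HH$, we use the norm induced by $|\cdot|_2$ in this definition.
\end{notation}

These bounds multiply by H\"older's inequality. Negligible families stay negligible under conditional expectation, multiplication by powers of $\tau$, and integration over $[\tau,\infty)$. By \eqref{eq:truncation}, $Z_\tau=O^*(\tau^\alpha)$, and $Z_{\sqrt\tau}=O^*(\tau^{\alpha/2})$ when $\sqrt\tau\ge s$.

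\begin{lemma}\label{lem:residual}
For $0<\lambda\le\lambda_1$, we have $G_\tau=\lambda A_\tau(Z_\tau)+O^*(\tau^{2\alpha})$ and $\E_\tau F(\Phi)=G_\tau+\lambda R_\tau$, where $R$ is negligible.
\end{lemma}

\begin{proof}
The first claim follows by expanding $A_\tau(S_\tau Y_\tau+v_\tau)$, because $v$ is bounded and $5\alpha-1\le2\alpha$. By \eqref{eq:system}, $G_\tau$ equals the right side of \eqref{eq:Ito} evaluated at $X=SY+v$. By Lemma \ref{lem:Ito}, $\E_\tau F(\Phi)$ equals the same expression at $X=SY^0+v$. Every term in the difference contains a factor $\lambda$ and a factor $Y^0-Y$. Its other factors grow polynomially in the scale, by the proof of Lemma \ref{lem:multilinear}.
\end{proof}

\section{Comparison with the interacting field}\label{sec:stability}

All fields in this section are jointly translation invariant. We write
\[
\|u\|_p=(\E|u(0)|_p^p)^{1/p},\qquad (u,u')=\E\ip{u(0),u'(0)}.
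\]
The operator $D_\tau$ is symmetric for this pairing, and $\|D_\tau u\|_p\le\tau^{-1}\|u\|_p$.

\begin{proposition}\label{prop:stability}
For $0\le\lambda\le\lambda_0$, the difference $w=\phi-\Phi$ satisfies
\[
\|w\|_2+|(\Phi,w)|\le C\bigl(\sqrt\lambda\,\eta+|J|_2\bigr),\qquad \eta=\exp(-cNs^\delta).
\]
\end{proposition}

\subsection{The conditional Hessian}

\begin{lemma}\label{lem:Hessian}
The operator $\cH_\tau=\E_\tau A'_\infty(\Phi)$ satisfies $\cH_\tau=A'_\tau(Z_\tau)+O^*(\tau^\alpha)$.
\end{lemma}

\begin{proof}
We have $\cH_\tau=A'_\tau(Z_\tau)+6\E_\tau T(Z_\infty,v_\infty,\cdot)+3\E_\tau T(v_\infty,v_\infty,\cdot)$, and the last term is bounded. Since $Z$ is a martingale and $G$ is adapted,
\[
\E_\tau T(Z_\infty,v_\infty,\cdot)=T(Z_\tau,v_\tau,\cdot)-\int_\tau^\infty\E_\tau T(Z_\rho,P_\rho G_\rho,\cdot)\,d\rho.
\]
The first term is $O^*(\tau^\alpha)$. Replacing $G_\rho$ by $\lambda A_\rho(Z_\rho)$ changes the integrand by $O^*(\rho^{3\alpha-2})$, which is integrable. After this replacement, Fact \ref{fact:Wick} evaluates the integral at $x$ as $\lambda$ times
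\[
\int\Bigl(D_\tau(x-y)T\bigl(Z_\tau(x),A_\tau(Z_\tau(y)),\cdot\bigr)+\frac12D_\tau(x-y)^2\,\E_\xi T\bigl(\xi,A'_\tau(Z_\tau(y))\xi,\cdot\bigr)\Bigr)dy.
\]
This is $O^*(\tau^{4\alpha-1})+O^*(\tau^{2\alpha-1/2})$, hence $O^*(\tau^\alpha)$.
\end{proof}

\subsection{The energy estimate}\label{sec:energy}

\begin{proof}[Proof of Proposition \ref{prop:stability}]
Let $w_\tau=\Psi_\tau-\Phi_\tau$ for $\tau\ge s$, and let $w_\tau=0$ for $\tau<s$. Unmarked integrals below are over $\tau\in[s,\infty)$. Lemmas \ref{lem:exact} and \ref{lem:residual} give
\[
\dot w_\tau=D_\tau h_\tau,\qquad h_\tau=D_\tau\bigl(J-\lambda R_\tau-\E_\tau[F(\Phi+w)-F(\Phi)]\bigr).
\]
On a fixed lattice $\|h_\tau\|_2=O(\tau^{-1})$, so the quantities we estimate are finite. Because $\dot w$ is adapted, we may drop $\E_\tau$ when pairing with $\dot w_\tau$. Expanding $F$ gives
\begin{multline}\label{eq:energy}
\int\|h_\tau\|_2^2+\lambda(w,A'_\infty(\Phi)w)+\lambda^2b(w,\Theta_2w)\\
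+3\lambda(\Phi,T(w,w,w))+\lambda(w,T(w,w,w))=\int(J-\lambda R_\tau,\dot w_\tau).
\end{multline}
Put $M=\|w\|_4$. By \eqref{eq:coercive}, the last term on the left is at least $4\kappa\lambda M^4$.

\textbf{The renormalized energy:} Write $\hat\tau=\sqrt\tau$. If $\hat\tau\ge s$, let $\zeta=Z_\tau-Z_{\hat\tau}$, which has covariance $\gamma=D_{\hat\tau}-D_\tau$, and put
\[
\cH^\flat_\tau=3T(\zeta,\zeta,\cdot)-\gamma(0)\Theta_1.
\]
Otherwise put $\cH^\flat_\tau=0$. Define
\[
h^\flat_\tau=D_\tau\cH^\flat_\tau w_{\hat\tau},\qquad \cE^2=\int\|h_\tau+\lambda h^\flat_\tau\|_2^2.
\]
The field $\zeta$ is independent of $w_{\hat\tau}$, and Fact \ref{fact:Wick} gives $\E[\cH^\flat_\tau(0)\cH^\flat_\tau(y)]=\gamma(y)^2\Theta_2$. Thus, for $\hat\tau\ge s$,
\[
\|h_\tau^\flat\|_2^2=\int_\Lambda P_\tau(y)\gamma(y)^2\,\E\ip{w_{\hat\tau}(0),\Theta_2w_{\hat\tau}(y)}\,dy.
\]
The kernels are nonnegative and $\Theta_2\ge0$. Cauchy--Schwarz and stationarity therefore give, for all $\tau$,
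\begin{equation}\label{eq:flat}
\|h^\flat_\tau\|_2^2\le\beta_\tau(w_{\hat\tau},\Theta_2w_{\hat\tau}),\qquad
\beta_\tau=\int_\Lambda P_\tau(y)\bigl(D_1(y)-D_\tau(y)\bigr)^2dy.
\end{equation}
Here $\beta_\tau\le C/\tau$ and $\int_1^\infty\beta_\tau\,d\tau=\frac13\int_\Lambda D_1(y)^3dy\le b+C$.

It follows that
\[
\|\dot w_\tau\|_2\le\tau^{-1}\|h_\tau+\lambda h_\tau^\flat\|_2+C\lambda\tau^{-3/2}\sup_\rho\|w_\rho\|_2.
\]
For small $\lambda$, integration gives $\sup_\rho\|w_\rho\|_2\le2\cE$, and then
\begin{equation}\label{eq:increments}
\|w_\rho-w_\tau\|_2\le C\tau^{-1/2}\cE\quad(1\le\tau\le\rho\le\infty),\qquad \int\tau^{-3/5}\|h_\tau\|_2\le C\cE.
\end{equation}
We also need a crude fourth moment bound. Write $\Psi_\tau=(\tau-s)D_\tau(w+\Phi)+D_\tau W^0_\tau$. The Gaussian terms here and in $\Phi_\tau$ have variance at most $C\tau^2$, and $v$ is bounded. Hence
\begin{equation}\label{eq:crude}
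\|w_\tau\|_4\le M+C\tau.
\end{equation}

\textbf{Quadratic terms:} Differentiate $(w_\tau,A'_\infty(\Phi)w_\tau)$ and condition on $\cF_\tau$. This gives
\[
(w,A'_\infty(\Phi)w)=2\int(h_\tau,D_\tau\cH_\tau w_\tau)=2\int(h_\tau,h_\tau^\flat+e_\tau),
\]
where
\[
e_\tau=D_\tau\bigl(\cH_\tau(w_\tau-w_{\hat\tau})+(\cH_\tau-\cH_\tau^\flat)w_{\hat\tau}\bigr).
\]
Lemma \ref{lem:Hessian} gives $\cH_\tau=O^*(\tau^{2\alpha})$. The second summand in $e_\tau$ vanishes unless $\hat\tau\ge s$, and in that case
\[
\cH_\tau-\cH_\tau^\flat=3T(Z_{\hat\tau},Z_{\hat\tau}+2\zeta,\cdot)-a_{\hat\tau}\Theta_1+O^*(\tau^\alpha)=O^*(\tau^{3\alpha/2}).
\]
Apply \eqref{eq:increments} to the bounded parts. Apply H\"older's inequality and \eqref{eq:crude} to the negligible parts. Since $2\alpha-1/4$ and $3\alpha/2$ are less than $2/5$, we get
\[
\|e_\tau\|_2\le C\tau^{-3/5}\bigl(\cE+\eta(1+M)\bigr).
\]
Next, \eqref{eq:flat} and \eqref{eq:increments} give
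\[
\int\|h_\tau^\flat\|_2^2\le(b+C)(w,\Theta_2w)+C\cE^2\int\tau^{-5/4}\le b(w,\Theta_2w)+C\cE^2.
\]
Now complete the square:
\[
\int\|h_\tau\|_2^2+2\lambda\int(h_\tau,h^\flat_\tau)=\cE^2-\lambda^2\int\|h^\flat_\tau\|_2^2.
\]
The divergent constant $b$ cancels against the counterterm. The first three terms of \eqref{eq:energy} therefore sum to at least
\[
\cE^2-C\lambda\cE^2-C\lambda\eta\cE(1+M).
\]

\textbf{Cubic term:} Let $\tau_j=2^js$ and $u_j=\E_{\tau_j}w$ for $j\ge0$, and let $u_{-1}=0$. Then $\|u_j\|_4\le M$ and $u_j\to w$ in $L^4$. Since $w_\tau$ is adapted,
\[
\|u_j-u_{j-1}\|_2\le\|w-w_{\tau_j/2}\|_2\le C\tau_j^{-1/2}\cE.
\]
The field $T_j=T(u_j,u_j,u_j)-T(u_{j-1},u_{j-1},u_{j-1})$ is $\cF_{\tau_j}$-measurable. It satisfies $\|T_j\|_1\le C\tau_j^{-1/2}\cE M^2$ and $\|T_j\|_{4/3}\le CM^3$. Since $\E_\tau\Phi=O^*(\tau^\alpha)$ and $\alpha<1/2$,
\[
|(\Phi,T(w,w,w))|\le\sum_j|(\E_{\tau_j}\Phi,T_j)|\le C\cE M^2+C\eta M^3.
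\]

\textbf{Conclusion:} The right side of \eqref{eq:energy} is at most $C(|J|_2+\lambda\eta)\cE$ by \eqref{eq:increments}. Altogether,
\[
\cE^2+4\kappa\lambda M^4\le C\lambda\bigl(\cE^2+\cE M^2+\eta\cE(1+M)+\eta M^3\bigr)+C|J|_2\cE.
\]
By Young's inequality, the first summand on the right is at most $4\kappa\lambda M^4+C\lambda(\cE^2+\eta^2)$. Thus $\cE\le C(\sqrt\lambda\,\eta+|J|_2)$ for small $\lambda$. Finally, $\|w\|_2\le2\cE$ and
\[
|(\Phi,w)|\le\int|(\E_\tau\Phi,\dot w_\tau)|\le C\int\tau^{\alpha-1}\|h_\tau\|_2\le C\cE.\qedhere
\]
\end{proof}

\subsection{Higher moments}

To compare observables of high degree, we need a rough moment bound.

\begin{fact}[Gaussian domination \cite{FSS}]\label{fact:FSS}
Consider spins in a finite-dimensional Euclidean space on a periodic lattice with an even number of sites in each direction. Suppose their density is proportional to $\exp(-\frac\beta2\int\ip{\phi,-\Delta\phi})\prod_xe^{-V(\phi(x))}$, where $V$ is continuous and grows faster than quadratically. If $\int g=0$, then
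\[
\E\exp\int\ip{g,\phi}\le\exp\Bigl(\frac1{2\beta}\int\ip{g,(-\Delta)^{-1}g}\Bigr).
\]
\end{fact}

\begin{lemma}\label{lem:moments}
Under $\PP_{N,\Lambda}$ with $\Lambda$ cubic and $0\le\lambda\le\lambda_0$, we have $\bigl\||\phi(f)|\bigr\|_{L^p}\le C_{p,f}N^3$.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is Gaussian, so let $\lambda>0$. Put $\bar\phi=|\Lambda|^{-1}\int\phi$, and fix $u$ with $|u|_2=1$. Proposition \ref{prop:stability} with $s=1$ shows that $|\E\bar\phi|_2\le C$ under every tilt with $|J|_2\le1$. Taking $J=tu/(N^2|\Lambda|)$, we see that the derivative of $t\mapsto\log\E e^{t\ip{u,\bar\phi}}$ is bounded on $[0,1]$. Thus $\E e^{\ip{u,\bar\phi}}\le C$.

Apply Fact \ref{fact:FSS} to $u$ times the periodization of $f$ with its mean removed. It gives
\[
\log\E\exp\Bigl\langle u,\phi(f)-\bar\phi\int f\Bigr\rangle\le\frac C{|\Lambda|}\sum_{p\ne0}\frac{|\hat f(p)|^2}{|p|^2}\le C_f,
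\]
where the last bound uses that the torus is cubic and three-dimensional. Hence the $rN^2$ coordinates of $\phi(f)$ in an orthonormal basis have bounded moments. Now use $|\cdot|\le\sqrt N|\cdot|_2$.
\end{proof}

\section{Proof of the topological expansion}\label{sec:expansion}

In this section $s=1$, $J=0$, and $\Lambda$ is cubic. Fix a trace monomial $\cO$ of degree $k$. Let $a_n(N)$ be the $n$th Taylor coefficient of $\E_{N,\Lambda}\cO$ at $\lambda=0^+$.

\subsection{Estimates for diagrams}

\begin{observation}\label{obs:formal}
We have $a_n(N)=\sum_{g\le n+k}a^\Lambda_{n,g}N^{-2g}$.
\end{observation}

\begin{proof}
Expand the exponential and apply the GUE genus expansion \cite[\S3]{Jek}. Division by the partition function removes components without a labeled vertex. The remaining diagrams have no automorphisms, so their labelings cancel the factor $n!\,4^n$. The power of $N$ is $\chi-2\#\Cyc(\sigma)$, and Euler's formula gives $g\le n+k$.

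It remains to check the counterterms. The single self-contractions of $\tr Q(u)$ with unit covariance sum to $\frac12\ip{u,\Theta_1u}$. Thus the first counterterm subtracts $a$ from each loop. The triple contractions between two interaction vertices sum to
\[
\frac{\lambda^2N^4}{2}\cdot\frac{36}{3!}\,\E\bigl[\ip{T(\xi_1,\xi_2,u),\xi_3}\ip{T(\xi_1,\xi_2,u'),\xi_3}\bigr]=\frac{\lambda^2N^2}6\ip{u,\Theta_2u'}.
\]
Thus the second counterterm subtracts $3b\,\delta_0$ from each triple edge. These subtractions do not overlap: an unlabeled vertex of a diagram belongs to at most one loop or triple edge.
\end{proof}

Exponential bounds on convergent amplitudes are classical \cite{FMRS}. We give a direct proof which includes the subtractions and is uniform in the lattice.

\begin{fact}[Nash-Williams \cite{NW}]\label{fact:NW}
The edges of a loopless multigraph can be partitioned into $d$ forests if every set of $j\ge2$ vertices spans at most $d(j-1)$ edges.
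\end{fact}

\begin{lemma}\label{lem:amplitude}
A diagram of order $n$ satisfies $|I_\Lambda(\Gamma)|\le C_\cO C^n$. Its amplitude converges to the corresponding integral on $\R^3$ as $\eps\to0$ and $\ell\to\infty$.
\end{lemma}

\begin{proof}
Delete the loops at unlabeled vertices, whose weights are controlled by \eqref{eq:periodize}. Pass to Fourier variables with measure $|\Lambda|^{-1}\sum_p$. An ordinary edge has weight at most $C(1+|p|)^{-2}$. A triple edge and its endpoints act as a vertex of degree two with multiplier
\[
\int D_1(x)^3e^{ip\cdot x}dx-3b=O(\log(2+|p|)).
\]
Replace each maximal chain of these insertions by one edge. Merge the labeled vertices into one root, and include each $\hat f_j$ in the weight of its edge. The resulting graph is connected, and the amplitude is the integral of the product of the edge weights over all conserved flows.

Call an edge \emph{soft} if it meets the root or replaces a chain, and \emph{hard} otherwise. After extracting a factor $C_\cO C^n$, the weights are bounded by $\varphi_e(p)=(1+|p|)^{-7/2}$ on soft edges and $\varphi_e(p)=(1+|p|)^{-2}$ on hard edges.

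Two vertices span at most two hard edges. A set of $j\ge3$ unlabeled vertices spans at most $2j-1$ hard edges, since the degrees are at most four and some edge leaves the set. Both numbers are at most $\frac52(j-1)$. Double the hard edges and apply Fact \ref{fact:NW}. Extending the resulting forests gives five spanning trees such that every hard edge lies in at least two.

Let $n_e$ be the number of these trees omitting $e$. For each tree, the momenta outside it are free coordinates on the space of flows. H\"older's inequality with five equal exponents gives
\[
\int\prod_e\varphi_e(p_e)\le\prod_e\|\varphi_e\|_{L^{5/n_e}}\le C^{n+k},
\]
because $5/n_e\ge5/3$ on hard edges and $5/n_e\ge1$ on soft edges.

The same bound holds with the exponents $2$ and $7/2$ decreased by $1/10$. So the region where some $|p_e|>R$ contributes at most $C_\cO C^nR^{-1/10}$. On bounded sets of momenta the weights converge uniformly, and the sums are Riemann sums. This proves convergence.
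\end{proof}

\begin{lemma}\label{lem:count}
We have $|a_{n,g}^\Lambda|\le C_\cO C^n(n+k)^{2g}$.
\end{lemma}

\begin{proof}
Since $|q(\Gamma)|\le C^n$, it suffices to count diagrams. Choose a spanning forest with one labeled vertex in each tree. This encodes a diagram by $k$ plane ternary trees with $n$ internal nodes in total, together with a pairing of their $2n+k$ leaves. There are at most $2^{3n+k}$ choices of trees.

Contracting the trees preserves $\chi$. For fixed trees, the genus expansion identifies the sum of $(n+k)^{-2g}$ over pairings with an expected product of normalized traces of one GUE matrix of size $n+k$. The total degree is $2n+k$, so Fact \ref{fact:GUE} bounds this expectation by $C^{2n+k}$.
\end{proof}

\subsection{Truncating the perturbation series}

\begin{proposition}\label{prop:series}
For $0\le\lambda\le\lambda_0$, we have $\bigl|\E_{N,\Lambda}\cO-\sum_{n\le N}a_n(N)\lambda^n\bigr|\le C_\cO e^{-cN}$.
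\end{proposition}

\begin{proof}
Replace $\phi$ by $\Phi$ one factor at a time. Proposition \ref{prop:stability} and Lemma \ref{lem:moments} give
\[
|\E\cO(\phi)-\E\cO(\Phi)|\le C_\cO N^{3k}\|w\|_2\le C_\cO e^{-cN}.
\]
The function $\E\cO(\Phi)$ is holomorphic and bounded by $C_\cO$ on $|\lambda|<\lambda_1$. Its coefficients therefore satisfy $|\tilde a_n|\le C_\cO\lambda_1^{-n}$. It remains to show that
\begin{equation}\label{eq:coefficients}
|\tilde a_n-a_n(N)|\le C_\cO C^ne^{-cN}\qquad(n\le N).
\end{equation}

Fix $N$ and $\Lambda$. Lemma \ref{lem:exact} says that $\phi=Z_\infty-\int_1^\infty P_\tau\E_\tau F(\phi)\,d\tau$. All moments of $\phi$ stay bounded as $\lambda\downarrow0$, and $F$ contains a factor $\lambda$. By iteration, $\phi$ is asymptotic in every $L^p$ to the unique formal power series solution of this equation. The coefficients of that solution are functions of $W$ whose law does not depend on $\lambda$. By Lemma \ref{lem:Ito}, this formal solution is also the one produced by \eqref{eq:system} with input $Y^0$. Thus $a_n(N)$ is obtained from $\tilde a_n$ by replacing $Y$ with $Y^0$.

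Iterating \eqref{eq:system} expresses $\tilde a_n$ as a sum of at most $C_\cO C^n$ terms. Each uses at most $n$ maps from Lemma \ref{lem:multilinear} and at most $5n+k$ inputs, which are copies of $Y$ or fields $Z_\infty(f_j)$. Change the copies of $Y$ one at a time. Place $Y-Y^0$ in $L^2$, where \eqref{eq:truncation} applies, and place the other inputs in $L^{2(5n+k)}$. For $n\le N$, Fact \ref{fact:GUE} bounds the product of the latter norms by $C_\cO C^n$. This proves \eqref{eq:coefficients}.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:expansion}]
Part (1) follows from Lemmas \ref{lem:amplitude} and \ref{lem:count}, the inequality $(n+k)^{2g}\le(2g)!\,e^{n+k}$, and dominated convergence.

For (2), put $x_n=(n+k)/N$. If $n\le N$, then $x_n^{2j}\le(1+k/N)^{2(N+k)}\le C_k$ for $j\le n+k$. Hence
\[
\sum_{m\le g\le n+k}x_n^{2g}\le C_k(n+k)x_n^{2m}\quad(n\le N),\qquad \sum_{g<m}x_n^{2g}\le mx_n^{2m}\quad(n>N).
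\]
By Observation \ref{obs:formal}, Lemma \ref{lem:count}, and Proposition \ref{prop:series}, the left side of \eqref{eq:main} is at most
\[
C_\cO e^{-cN}+C_\cO\,m\sum_n(C\lambda)^nx_n^{2m}.
\]
Finally, use $e^{-cN}\le(2m)!/(cN)^{2m}$ and $x_n^{2m}\le(2m)!\,e^{n+k}N^{-2m}$.
\end{proof}

\section{Proof of the mass gap}\label{sec:gap}

Let $\mathcal Z(\Lambda)=\int e^{-N^2\mathcal S}d\phi$, with product Lebesgue measure, and let $\ff(\Lambda)=|\Lambda|^{-1}\log\mathcal Z(\Lambda)$. Write $\Lambda^{(i)}$ for the torus obtained by doubling the $i$th side. The counterterms are the same on both tori.

\subsection{Comparing two tori}

\begin{proposition}\label{prop:tori}
There is $m_0>0$, depending only on $Q$, such that for $0\le\lambda\le\lambda_0$ and $\ell_i\ge2^{11}$,
\[
|\ff(\Lambda)-\ff(\Lambda^{(i)})|\le CN^2\bigl(e^{-2m_0\ell_i}+\sqrt\lambda\,e^{-cN}\bigr).
\]
\end{proposition}

\begin{proof}
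Take $i=1$, write $\ell=\ell_1$, and mark objects on $\Lambda^{(1)}$ with a tilde. Introduce the mass $s$ as in \eqref{eq:tilt}, with $J=0$. Then $\partial_s\ff=-\frac12N^2\|\phi\|_2^2$. Rescaling $\phi$ by $s^{-1/2}$ shows that, as $s\to\infty$, each partition function is asymptotic to a product of identical one-site Gaussian integrals. Thus $\ff-\tilde\ff\to0$. It suffices to prove
\begin{equation}\label{eq:twopoint}
\bigl|\|\phi\|_2^2-\|\tilde\phi\|_2^2\bigr|\le C\sqrt\lambda\,e^{-cNs^\delta}+Cs^{1/4}e^{-\mu\ell/8}
\end{equation}
and integrate over $s\ge1$, recalling that $e^{-\mu}=(2s)^{-\delta}$.

By Proposition \ref{prop:stability}, the first term in \eqref{eq:twopoint} allows us to replace $\phi$ by $\Phi$ on each torus. We have
\begin{equation}\label{eq:variance}
\|\Phi\|_2^2=rD_s(0)+\|v_\infty\|_2^2-2\int_s^\infty(Z_\tau,P_\tau G_\tau)\,d\tau.
\end{equation}

\textbf{Coupling the inputs:} Construct $W$ by restricting $\tilde W$ to the slab $-\ell/2<x_1\le\ell/2$, and use the filtration of $\tilde W$ for both systems. Lift all fields from $\Lambda$ periodically to $\Lambda^{(1)}$. Functions of $\Delta$ commute with lifting. The difference $W-\tilde W$ vanishes on the slab, and outside it is a difference of independent Brownian motions. Thus $Y^0_\tau(x)-\tilde Y^0_\tau(x)$ is a multiple of a GUE tuple with variance at most
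\[
2\int_s^\tau\int_{|y_1|\ge\ell/2}(\tilde S_\tau^{-1}\tilde D_\rho)(x-y)^2\,dy\,d\rho\le C\tau^{1/2}e^{-2\mu(\ell/2-|x_1|)},
\]
by Lemma \ref{lem:kernels}(2). Since the retraction is Lipschitz,
\[
\tn{Y^0-\tilde Y^0}_*+\tn{Y-\tilde Y}_*\le Ce^{-\mu\ell/2}.
\]

\textbf{Comparing the equations:} On the slab we have $D_\tau(x)=p(x)+p'(x)$, where $p(x)=\tilde D_\tau(x)$ and $p'(x)=\tilde D_\tau(x+(\ell,0,0))$. Lemma \ref{lem:kernels}(4) gives $p'\le Ce^{-\mu\ell/4}$. On lifted fields, the two systems differ only in $a_\tau$ and in the use of $(p+p')^j$ in place of $p^j+(p')^j$ for $j=2,3$. We have
\[
|a_\tau-\tilde a_\tau|\le Ce^{-\mu\ell/4},\qquad \int_\Lambda\bigl((p+p')^j-p^j-(p')^j\bigr)dx\le C\tau^{-1/2}e^{-\mu\ell/4}.
\]
By the proof of Lemma \ref{lem:multilinear}, the lifted pair $(H,U)$ solves the system on $\Lambda^{(1)}$ with input $Y$, up to an error $Ce^{-\mu\ell/4}$ in $\tn\cdot_\infty$. Subtract the equations and use the last assertion of that lemma. The quantity $d=\tn{(H-\tilde H,U-\tilde U)}_*$ satisfies $d\le C\lambda d+Ce^{-\mu\ell/4}$. Therefore $d\le Ce^{-\mu\ell/4}$.

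\textbf{Comparing the variances:} The first two terms of \eqref{eq:variance} now change by at most $Ce^{-\mu\ell/4}$. The integrand changes by at most $C\tau^{4\alpha-2}e^{-\mu\ell/4}$. This is not integrable, so we also bound the integrand on each torus separately. Fact \ref{fact:Wick} gives
\[
\E\ip{Z_\tau(0),A_\tau(Z_\tau(y))}=-a_s\bigl(D_s(y)-D_\tau(y)\bigr)\E\ip{\xi,\Theta_1\xi}.
\]
Together with Lemma \ref{lem:residual}, this yields $|(Z_\tau,P_\tau G_\tau)|\le Cs^{1/2}\tau^{3\alpha-2}$. The geometric mean of the two bounds is $Cs^{1/4}\tau^{7\alpha/2-2}e^{-\mu\ell/8}$. It is integrable because $7\alpha<2$, which proves \eqref{eq:twopoint}.
\end{proof}

\subsection{Doubling the sides}

The error $\sqrt\lambda\,e^{-cN}$ in Proposition \ref{prop:tori} does not decay with the volume. We therefore use the proposition at one scale and reach larger scales through the transfer operators.

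Let $E_j$ be the energies for the transfer operator in direction $i$, and let $z(t)=\sum_{j\ge1}e^{-tE_j}$. Since $\mathcal Z(\Lambda)=\Tr\mathcal T^{\ell_i/\eps}$, we have
\[
d_i(\Lambda):=2|\Lambda|\bigl(\ff(\Lambda)-\ff(\Lambda^{(i)})\bigr)=\log\frac{(1+z(\ell_i))^2}{1+z(2\ell_i)}.
\]
Now $z(2t)\le z(t)$, so $\log(1+z(\ell_i))\le d_i(\Lambda)\le2z(\ell_i)$. In particular, doubling a side decreases $\ff$. Since also $z(2t)\le z(t)^2$,
\begin{equation}\label{eq:square}
d_i(\Lambda)\le1\quad\Longrightarrow\quad z(\ell_i)\le2d_i(\Lambda)\quad\text{and}\quad d_i(\Lambda^{(i)})\le8d_i(\Lambda)^2.
\end{equation}
Let $\omega(L)$ be $L^3$ times the oscillation of $\ff$ over the eight tori with sides in $\{L,2L\}$.

\begin{lemma}\label{lem:doubling}
If $\omega(L)\le2^{-20}$, then $\omega(2L)\le2^{20}\omega(L)^2$.
\end{lemma}

\begin{proof}
Let $\mathcal R_j$ consist of the tori whose first $j$ sides lie in $\{L,2L,4L\}$ and whose other sides lie in $\{L,2L\}$. Let $\omega_j$ be $L^3$ times the oscillation of $\ff$ on $\mathcal R_j$, so that $\omega_0=\omega(L)$.

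A torus in $\mathcal R_j\setminus\mathcal R_{j-1}$ arises by doubling twice the $j$th side of some $\Lambda\in\mathcal R_{j-1}$ with $\ell_j=L$. Since $|\Lambda|\le16L^3$, we have $d_j(\Lambda)\le32\omega_{j-1}$. If $\omega_{j-1}\le2^{-13}$, then \eqref{eq:square} gives $d_j(\Lambda^{(j)})\le\omega_{j-1}$, and hence $\omega_j\le2\omega_{j-1}$. Three such steps give $\omega_3\le8\omega_0$.

Consequently, $d_i\le2^8\omega_0$ for every torus in $\mathcal R_3$ with $\ell_i=L$. By \eqref{eq:square}, $d_i\le2^{19}\omega_0^2$ for every torus in $\mathcal R_3$ with $\ell_i=2L$. Each torus with sides in $\{2L,4L\}$ is reached from the cube of side $2L$ by at most three doublings. Thus $\omega(2L)\le3\cdot2^{18}\omega_0^2$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:gap}]
Let $L$ be the least power of two exceeding $C_1\log(2N)$. We claim that $C_1$ and $\lambda_0$ can be chosen independently of $N$ so that $L\ge2^{11}$ and
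\begin{equation}\label{eq:seed}
2^{22}L^3\,|\ff(\Lambda)-\ff(\Lambda^{(i)})|\le e^{-m_0L}\qquad\text{whenever }\ell_i=L.
\end{equation}
Taking $C_1$ large handles the first term in Proposition \ref{prop:tori}. For this choice, $N^2L^3e^{m_0L}e^{-cN}$ is bounded in $N$. Taking $\lambda_0$ small then handles the second term.

By \eqref{eq:seed}, $2^{20}\omega(L)\le e^{-m_0L}$. Iterating Lemma \ref{lem:doubling} gives
\[
2^{20}\omega(2^jL)\le e^{-m_02^jL}\qquad(j\ge0).
\]
Let $\ell=\ell_2=\ell_3$. If $\ell\ge2L$, the torus with sides $(\ell/2,\ell,\ell)$ has $d_1\le8\omega(\ell/2)$. Thus \eqref{eq:square} gives
\begin{equation}\label{eq:trace}
\sum_{j\ge1}e^{-\ell E_j/2}\le e^{-m_0\ell/2},
\end{equation}
and in particular $E_1\ge m_0$. If $\ell\le L$, apply \eqref{eq:seed} and \eqref{eq:square} to the torus with sides $(L,\ell,\ell)$. This gives $z(L)\le e^{-m_0L}$, with the same conclusion.
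\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:continuum}]
The decomposition $\phi=Z_\infty+v_\infty+w$ bounds $\E|\phi(f)|_2^2$ by the square of a fixed Schwartz seminorm of $f$, which gives tightness. By Lemma \ref{lem:moments}, moments converge along a convergent subsequence. Hence Theorem \ref{thm:expansion} passes to the limit.

A diagram has genus zero exactly when each component is planar and contains one labeled vertex. So $\nu_0$ is multiplicative on products of traces. Applying \eqref{eq:main} with $m=1$ to $\cO$ and $\cO\overline{\cO}$ gives the variance bound.

For clustering, normalize $\|\mathcal T\|=1$ and let $\psi$ be its positive unit top eigenvector. If a bounded observable $\mathcal A$ depends on a slab of width $R\le\ell/2$, then
\[
\E_{N,\Lambda}\mathcal A=\frac{\Tr(K_{\mathcal A}\mathcal T^{(\ell-R)/\eps})}{\Tr\mathcal T^{\ell/\eps}},
\]
where the kernel of $K_{\mathcal A}$ is dominated by that of $\|\mathcal A\|_\infty\mathcal T^{R/\eps}$. By \eqref{eq:trace}, for large $\ell$ this differs from $\ip{\psi,K_{\mathcal A}\psi}$ by at most $2\|\mathcal A\|_\infty e^{-m_0\ell/2}$.

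The latter number is the expectation of $\mathcal A$ for a stationary reversible Markov chain of slices, whose transition operator is unitarily equivalent to $\mathcal T$. The Markov property and Theorem \ref{thm:gap} give the asserted covariance inequality for this chain. It passes to $\PP_N$ for bounded continuous functions of finitely many smeared fields, and then to $L^2$ by density. Since the tori are cubic, the argument applies in each coordinate direction.
\end{proof}

\end{document}
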